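# When is Exploration Free for Particle Filter Planning in Partially Observed Linear Dynamical Systems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a partially observed linear system while controlling it is known to cost regret of order $\sqrt T$ in general. We determine when this cost can be avoided. The system may be unstable, its matrices and both noise laws are unknown, and each noise is a Gaussian plus an arbitrary bounded term. For every regular single-input system, exactly one of two cases holds. If planning with exact inference beats all linear controllers, then a greedy particle filter has polylogarithmic regret against exact inference. Otherwise every algorithm has local minimax regret $\Omega(\sqrt T)$. An explicit rank test decides the case, and both bounds extend to several inputs. The key step is complex-analytic: under the optimal feedback, an error in the dynamics creates poles in the likelihood that no change of the noise laws can imitate.

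## 1 Introduction

A robot that sees its state through noisy sensors must infer the state before it can plan. When the disturbances include jumps or the sensors produce outliers, the Kalman filter is no longer optimal, and particle filtering is a standard replacement. Du et al. [2021] began the quantitative study of planning with particle filters in partially observed linear dynamical systems (POLDS). They assume that the model is known. They leave open the sample and particle complexity when the filter must also collect the data from which the transition and emission models are learned.

The obstacle is that good control can produce bad data. Under an optimal linear controller, systems that need different controllers can generate the same observations. The learner must then perturb its actions, at a cost of order $\sqrt T$ over $T$ steps. But a planner that needs a particle filter is not linear. This suggests a question:

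**When does planning with a particle filter provide its own exploration?**

**Our Contribution.** For regular single-input systems with quadratic cost, we show that this happens exactly when nonlinear inference improves on linear control at all.

- If it does, a greedy particle filter has regret $O(\log^{d+2}T)$ in state dimension $d$. It explores only during the first $\lceil\log^3T\rceil$ steps. The comparator knows the model and performs exact inference.
- If it does not, every algorithm has local minimax regret $\Omega(\sqrt T)$.

The dichotomy has no exceptional set of systems. It covers unstable dynamics, given a stabilizing controller, and non-Gaussianity in either noise. Both noise laws are learned nonparametrically. With several inputs, we prove a sufficient condition and a necessary condition, and show that they agree for two families.

The results are statistical. The total number of particles is polynomial in $T$ for finite Gaussian mixtures, but quasi-polynomial in general.

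**Main Challenge and Analysis Overview.** Standard arguments find models that predict well along the learner's trajectory. Such a model may still be wrong about the effect of an action, because an error in its matrices could be offset by errors in two infinite-dimensional noise laws. We exclude this in two steps.

First, a nonlinear posterior mean has poles at complex values of the observations. Feedback carries these poles into the derivative of the likelihood with respect to the dynamics. Second, every linear system with independent noises satisfies a seven-term identity between values of its characteristic function. This identity forces any derivative that the model class can imitate to be entire. So good prediction implies good dynamics, and the remaining action error can be bounded by a small multiple of itself.

**Organization.** Section 2 gives the setting and algorithm. Section 3 states the main results and derives them from five lemmas. Section 4 proves the lower bound, and Section 5 lists open problems. The remaining proofs are in the Appendix.

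### 1.1 Related Work

For unknown POLDS, Simchowitz et al. [2020] obtain $\tilde O(\sqrt T)$ regret against linear controllers. Lale et al. [2020] obtain polylogarithmic regret against a class of linear controllers assumed to be persistently exciting. Ziemann and Sandberg [2022] note that it is unclear when the optimal controller has this property, and prove $\sqrt T$ lower bounds for Gaussian systems. Wang et al. [2025] obtain logarithmic regret in episodic, fully observed, parametric problems by assuming that the optimal policy is exciting. Liu [2026a,b] classifies regret rates for structured families of state-feedback and LQG problems. Here excitation is proved from the noise, the matrices are unstructured, and the comparator is the optimal nonlinear controller.

Several ideas we use are classical. Nonlinear feedback can restore closed-loop identifiability [Gustavsson et al., 1977], and non-Gaussianity can identify latent linear models [Reiersøl, 1950]. Our functional equations follow the Darmois–Skitovich tradition [Kagan et al., 1973]. Our lower bound adapts the perturbation of Polderman [1986] and Simchowitz and Foster [2020]. The algorithm combines mixture Kalman filters [Chen and Liu, 2000], tempered posteriors [Zhang, 2006], and moment matching [Ghosal and van der Vaart, 2001; Wu and Yang, 2020].

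## 2 Preliminaries

**Notations.** We write $|\cdot|$ for Euclidean and operator norms, $*$ for convolution, and $\mathsf N_S$ for the density of $N(0,S)$. The Hellinger distance is given by $H^2=1-\int\sqrt{pq}$. Constants in $O(\cdot)$ and $\lesssim$ do not depend on $t$ or $T$, and $T$ is sufficiently large.

**Problem Setup.** The state $x_t\in\mathbb R^d$, action $u_t\in\mathbb R^k$ and observation $o_t\in\mathbb R^m$ satisfy
$$x_{t+1}=Ax_t+Bu_t+\xi_t,\qquad o_t=Cx_t+\zeta_t. \tag{1}$$
The noises are $\xi_t=\xi^g_t+\bar\xi_t$ and $\zeta_t=\zeta^g_t+\bar\zeta_t$. All parts are independent, with
$$\xi_t^g\sim N(0,\Sigma),\quad \zeta^g_t\sim N(0,V),\quad \bar\xi_t\sim\mu,\quad \bar\zeta_t\sim\eta .$$
The laws $\mu,\eta$ are centered and have bounded support. The *model* $(A,B,C,\Sigma,V,\mu,\eta)$ is unknown.

The learner is given a stabilizing linear time-invariant *backup controller*, which can be zero if $A$ is stable. Before time 1, the system runs in stationarity under this controller. The learner chooses $u_t$ from $o_{1:t}$ and random bits. For known $Q,R\succ0$, its regret is
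$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(o_t^\top Qo_t+u_t^\top Ru_t\big)-TJ^*,$$
where $J^*$ is the optimal average cost over all causal controllers that know the model.

**The Ideal Process.** Let $\Pi$ be the steady-state Kalman prediction covariance for $(A,C,\Sigma,V)$, and put
$$S=C\Pi C^\top+V,\qquad L=A\Pi C^\top S^{-1},\qquad F=A-LC.$$
The matrix $F$ is stable. Run this Kalman filter from the infinite past:
$$e_t=o_t-Cz_t,\qquad z_{t+1}=Az_t+Bu_t+Le_t. \tag{2}$$
The error $x_t-z_t$ is a Gaussian part plus a bounded part $b_t$, and
$$b_{t+1}=Fb_t+\bar\xi_t-L\bar\zeta_t,\qquad X_t=Cb_t+\bar\zeta_t,\qquad e_t=X_t+\varepsilon_t. \tag{3}$$
Here the $\varepsilon_t$ are i.i.d. $N(0,S)$ and independent of the bounded noises. The Gaussian part of $x_t-z_t$ is $N(0,\Pi)$ and independent of $e_{<t}$ and $b_t$. As in the coupling of Du et al. [2021], the process (3) does not depend on the actions.

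Let $\mathcal F_t$ be generated by the random bits and all observations up to time $t$, or equivalently by the bits and $e_{\le t}$. Define
$$\hat b_t=\mathbb E[b_{t+1}\mid\mathcal F_t],\qquad \hat x_t=A\,\mathbb E[x_t\mid\mathcal F_t]=Az_t+Le_t+\hat b_t.$$
Let $P$ solve the control Riccati equation for $(A,B,C^\top QC,R)$. Put $M=R+B^\top PB$ and $K=-M^{-1}B^\top P$, so that $A_c=A+BKA$ is stable. The *ideal planner* plays $K\hat x_t$, a linear term plus the bounded correction $K\hat b_t$. The action error is $\delta_t=u_t-K\hat x_t$.

**Lemma 2.1.** *We have $-O(1)\le\mathrm{Reg}_T\lesssim1+\sum_{t\le T}\mathbb E|\delta_t|^2$. If $\mathrm{Reg}_T\le T$, then $\sum_{t\le T/2}\mathbb E|\delta_t|^2\lesssim1+|\mathrm{Reg}_T|$.*

**The Algorithm.** Let $[\cdot]$ round coordinates toward zero to the grid of mesh $1/(T\sqrt d)$. Set
$$J=\binom{\lceil\log T\rceil+d}{d},\qquad T_0=\lceil\log^3T\rceil,\qquad \tau=(\log T)^{-2/3}.$$
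We use a finite set $\Theta$ of candidate models, with $\kappa$ as in Section 3.1. Their matrices form a $T^{-2}$-net, measured in $(A,B,C,L,S)$, of the tuples allowed there. Their laws $\mu,\eta$ range over all laws with at most $J$ atoms on the grid in the ball of radius $\kappa$, weights proportional to integers at most $JT$, and mean of norm at most $3\kappa/T$. Thus $\log|\Theta|\lesssim\log^{d+1}T$. Write $G_j=CA^{j-1}B$.

> **Algorithm 1: Greedy planning with a particle filter**
>
> Start each $\theta\in\Theta$ with $z_1^\theta=0$ and one particle $b=0$ of weight 1. At time $t$:
>
> 1. For each $\theta$, compute $z_t^\theta,e_t^\theta$ from (2). Split each particle $b$ over all pairs of atoms $(\bar\xi,\bar\zeta)$. Multiply its weight by $\mu_\theta(\bar\xi)\eta_\theta(\bar\zeta)\mathsf N_{S_\theta}(e_t^\theta-C_\theta b-\bar\zeta)$, move it to $[F_\theta b+\bar\xi-L_\theta\bar\zeta]$, and merge coinciding particles.
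> 2. Let $q_t(\theta)$ be the total weight and $\hat b_t^\theta$ the weighted mean. Put $\hat x_t^\theta=A_\theta z_t^\theta+L_\theta e_t^\theta+\hat b_t^\theta$.
> 3. If $t\le T_0$, play the backup action plus a vector of independent random signs. After step $T_0$, estimate $G_1,\dots,G_{2d}$ by correlation (Appendix B.2). Discard candidates that differ from one of these estimates by more than $2\tau$.
> 4. If $t>T_0$, play $\sum_\theta w_t(\theta)K_\theta\hat x_t^\theta$, where $w_t(\theta)\propto\sqrt{q_t(\theta)}$ is a distribution on the survivors. If there are no survivors, or if this action or $o_t$ has norm above $T$, switch permanently to the backup instead.

The backup is always started from internal state zero. Each candidate has $O(T^d)$ particles. Step 1 is exact inference for the version of (2)–(3) in which $b_{t+1}$ is rounded. The phrase "under $\theta$" refers to this rounded model, whose likelihood is $q_t(\theta)$.

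## 3 Main Results

### 3.1 Regularity Assumptions

The following assumptions hold throughout, with a known constant $\kappa\ge2$.

**Assumption 3.1.** The covariances $\Sigma,V$ are positive definite. The laws $\mu,\eta$ are centered and supported in the ball of radius $\kappa$.

This includes Gaussian noise and all finite Gaussian mixtures with a common covariance. The laws $\mu,\eta$ need no smoothness.

**Assumption 3.2.** The pair $(A,B)$ is controllable, $(A,C)$ is observable, $A$ is invertible, and $C$ has full row rank.

Invertibility holds for every sampled continuous-time linear system. The assumption implies that $P\succ0$ and $S\succ V$, that $(F,C)$ is observable, and that $F=A(I+\Pi C^\top V^{-1}C)^{-1}$ is invertible.

**Assumption 3.3.** The norms of $A,B,C,\Pi,V,\Sigma^{-1},V^{-1}$ are at most $\kappa$, and $|F^j|\le\kappa(1-1/\kappa)^j$ for all $j\ge 0$.

We fix a reference model $\theta^*$ and take $\kappa$ large enough that these bounds also hold for nearby matrices. Neighborhoods of $\theta^*$ use the weak topology on $(\mu,\eta)$. Constants may depend on $\theta^*$, $\kappa$, the costs and the backup.

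### 3.2 Main Result for General Systems

**Definition 3.4.** The ideal planner is *fully nonlinear* if an almost sure relation $\sum_{j=0}^q\alpha_j^\top K\hat b_{t-j}=0$ with constant vectors $\alpha_j$ forces all $\alpha_j=0$.

**Theorem 3.5.** *Suppose the ideal planner of $\theta^*$ is fully nonlinear. Then, uniformly over true models in a neighborhood of $\theta^*$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T=O(\log^{d+2}T).$$

The algorithm knows neither $\theta^*$ nor the neighborhood. It uses $\exp(O(\log^{d+1}T))$ particles in total. Finite mixtures need fewer.

**Corollary 3.6.** *If, in addition, $\mu$ and $\eta$ have at most $J_0$ atoms for a known constant $J_0$, then taking $J=J_0$ gives regret $O(\log^3T)$ with $T^{O(1)}$ particles.*

### 3.3 Main Result for Single-Input Systems

Let $\mathcal U$ be the smallest $F$-invariant subspace containing $\operatorname{supp}\mu$ and $L\operatorname{supp}\eta$. It is the span of the support of $b_t$, and is computable from the matrices and the covariances of $\mu,\eta$.

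**Theorem 3.7.** *Let $k=1$. The following are equivalent for $\theta^*$.*

1. *Every linear controller has regret $\Omega(T)$, even if it knows the model.*
2. *$K\mathcal U\ne\{0\}$.*
3. *Algorithm 1 has regret $O(\log^{d+2}T)$ uniformly near $\theta^*$.*
4. *Some algorithm has regret $o(\sqrt T)$ uniformly near $\theta^*$.*

For a scalar system, condition 2 says exactly that one of the two noises is not Gaussian. The corresponding rank test is also exact for two families with several inputs.

**Corollary 3.8.** *Suppose that either*

- *(i) $\zeta_t$ is Gaussian and $C$ is invertible, or*
- *(ii) $\xi_t$ is Gaussian, $\operatorname{Cov}(\bar\zeta_t)\succ0$, and $CF^jL$ is invertible for $0\le j\le d-2$.*

*Then, for any $k$, statements 3 and 4 are each equivalent to $K\mathcal U=\mathbb R^k$.*

### 3.4 Proof of Main Results

For the analysis, let the algorithm run until time $2T$. Define
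$$\Delta_j^\theta=G_j-G_j^\theta,\qquad \|\Delta^\theta\|=\max_{j\le2d}|\Delta_j^\theta|,$$
$$Z=1+|x_1|+|z_1|+\max_{1\le t\le2T}(|\xi_t|+|\zeta_t|),\qquad Z_t^2=\mathbb E[Z^2\mid\mathcal F_t].$$
Note that $\Pr[Z>y]\lesssim Te^{-cy^2}$. The first lemma describes the warm-up.

**Lemma 3.9.** *There is an event $\mathcal G\in\mathcal F_{T_0}$ of probability at least $1-T^{-10}$ on which all survivors have $\|\Delta^\theta\|\le3\tau$, and all candidates with matrices within $T^{-2}$ of the truth survive. The vectors $x_t,z_t,u_t,o_t$ are always $O(T+Z)$. On $\mathcal G$, they and the survivors' $\hat x_t^\theta$ are $O(Z)$, and a switch to the backup requires $Z\gtrsim T$.*

Given a block length $n$, let $H_t(\theta)$ be the Hellinger distance between the true law of $o_{t+1:t+n}$ given $\mathcal F_t$ and its predicted law under $\theta$. Both laws use the learner's action rule. The next two lemmas bound prediction errors and convert them into action errors.

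**Lemma 3.10.** *For each fixed $n$,*
$$\sum_{T_0<t\le T}\mathbb E\Big[1_{\mathcal G}\sum_\theta w_t(\theta)H_t(\theta)^2\Big]\lesssim\log|\Theta|.$$

**Lemma 3.11.** *If $n\ge d$, then on $\mathcal G$ every survivor satisfies*
$$|K_\theta\hat x_t^\theta-K\hat x_t|\lesssim Z_t\big(H_t(\theta)+\|\Delta^\theta\|+1/T\big).$$

The term $\|\Delta^\theta\|$ is what normally requires exploration. Our main lemma bounds it by the prediction error. Put $\rho_t=\sum_{i=1}^n\mathbb E[\,|\delta_{t+i}|\mid\mathcal F_t]$.

**Lemma 3.12 (Self-Excitation).** *Suppose the ideal planner of $\theta^*$ is fully nonlinear. There are $n\ge d$ and a neighborhood of $\theta^*$, both independent of $T$, such that the following holds for every true model in the neighborhood. Almost surely, if $\|\Delta^\theta\|\le1/n$ and $\rho_t\le1/n$, then*
$$\|\Delta^\theta\|\le n\big(H_t(\theta)+1/T\big).$$

The last lemma turns nonlinearity into linear algebra.

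**Lemma 3.13.** *For $v\in\mathbb R^d$, we have $v^\top\hat b_t=0$ almost surely if and only if $v\perp\mathcal U$.*

*Proof of Theorem 3.5 and Corollary 3.6.* Take $n$ from Lemma 3.12. Consider separately the cases $\rho_t\le1/n$ and $\rho_t>1/n$. On $\mathcal G$, every survivor satisfies
$$\|\Delta^\theta\|\le n\big(H_t(\theta)+1/T+3\tau\rho_t\big). \tag{4}$$
Let $\mathcal E=\sum_{T_0<t\le T}\mathbb E[1_{\mathcal G}|\delta_t|^2]$. By Lemma 3.9, $\mathcal E$ is finite, switching contributes $O(1)$ to it, and
$$\sum_{T_0<t\le T}\mathbb E[1_{\mathcal G}\rho_t^2]\lesssim\mathcal E+\log T.$$
Also, $Z_t^2$ is at most $O(\log T)$ plus a nonnegative variable of mean at most $T^{-2}$. Jensen's inequality, Lemmas 3.10 and 3.11, and (4) now give
$$\mathcal E\lesssim\log T\,\big(\log|\Theta|+\tau^2(\mathcal E+\log T)\big).$$
Since $\tau^2\log T\to0$, we obtain $\mathcal E\lesssim\log T\log|\Theta|$.

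During the warm-up, second moments are bounded, so these steps contribute $O(T_0)$. The complement of $\mathcal G$ contributes $O(1)$. Lemma 2.1 proves the theorem. For the corollary, $\log|\Theta|\lesssim\log T$, and the moment matching step in the proof of Lemma 3.10 is unnecessary. ∎

*Proof of Theorem 3.7.* By Lemma 3.13, condition 2 says that $K\hat b_t$ is not zero. If it is zero, the ideal planner is linear and 1 fails.

If it is not zero, it is bounded and nonconstant. Every nonconstant element of the closed linear span of $1$ and the coordinates of the $e_s$ has an independent Gaussian summand, so $K\hat b_t$ is outside this span. For a linear controller, $u_t-K(Az_t+Le_t)$ is inside it. Hence $\mathbb E|\delta_t|^2\ge c>0$, and Lemma 2.1 gives 1.

When $k=1$, a nontrivial relation in Definition 3.4 expresses $K\hat b_t$ through its earlier values. It is then measurable with respect to the trivial remote past of the noises, and so is zero. Thus 2 implies full nonlinearity, and hence 3. Clearly 3 implies 4. Theorem 4.2 below shows that 4 implies 2. ∎

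## 4 Lower Bound

Suppose $K\mathcal U\ne\mathbb R^k$ for $\theta^*$, and take a unit vector $p$ with $p^\top K\mathcal U=0$. For $g\in\mathbb R^d$ and small $\epsilon>0$, define a second model $\tilde\theta$ by
$$D=I+\epsilon gp^\top K,\quad \tilde A=DA,\quad \tilde B=B-\epsilon gp^\top,\quad \tilde\Sigma=\Pi-D(\Pi-\Sigma)D^\top,$$
leaving $C,V,\mu,\eta$ unchanged.

**Lemma 4.1.** *The two models have the same $\Pi$, $S$ and process $b_t$. For a suitable $g$, we have $p^\top(\tilde KD-K)=\epsilon k_\epsilon^\top$, where $k_\epsilon\to k_0$ and $k_0^\top L\ne0$.*

*Proof.* The choice of $\tilde\Sigma$ makes $\Pi$ solve the new filter Riccati equation. So $\tilde L=DL$ and $\tilde F=DF$. Since $D$ is the identity on $\mathcal U$, the process $b_t$ is unchanged.

We have $\tilde A+\tilde BKA=A_c$. Differentiating the control Riccati equation at $\epsilon=0$ therefore gives $\dot P=A_c^\top\dot PA_c$, so $\dot P=0$. The gain $\mathsf K=\tilde K\tilde A$ satisfies $R\mathsf K+\tilde B^\top\tilde P(\tilde A+\tilde B\mathsf K)=0$. Differentiation gives $M\dot{\mathsf K}=pg^\top PA_c$, and hence
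$$k_0^\top=(p^\top M^{-1}p)\,g^\top P(I+BK).$$
Both $P$ and $I+BK=(I+BR^{-1}B^\top P)^{-1}$ are invertible, and $L\ne0$. So a suitable $g$ exists. ∎

**Theorem 4.2.** *Suppose $K\mathcal U\ne\mathbb R^k$, and let $\epsilon=T^{-1/4}$. There is $c_0>0$ such that, for large $T$, every algorithm has regret at least $c_0\sqrt T$ on $\theta^*$ or on $\tilde\theta$.*

*Proof.* Suppose both regrets are smaller. Throughout, $t\le T/2$. By Lemma 2.1, the expected sum of squared action errors is $O(1+c_0\sqrt T)$ in each model.

Run both versions of (2) on the observed data, starting from zero at time 1, and call the results $z_t^\circ,\tilde z_t^\circ$. Define the statistics
$$s_t=Fz_t^\circ+Lo_t,\quad a_t=p^\top(u_t-Ks_t),\quad \tilde a_t=p^\top\big(u_t-\tilde K(\tilde F\tilde z_t^\circ+\tilde Lo_t)\big).$$
With $\Gamma_t=\tilde z_t^\circ-z_t^\circ$, direct substitution gives
$$\Gamma_{t+1}=\tilde F\Gamma_t-\epsilon ga_t,\qquad \tilde a_t=a_t-\epsilon k_\epsilon^\top s_t+O(|\Gamma_t|). \tag{5}$$
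In both models $\hat b_t$ is bounded and lies in $\mathcal U$. Up to exponentially decaying initial terms, we therefore have $a_t=p^\top\delta_t$ under $\theta^*$, and $|\tilde a_t|\le|\tilde\delta_t|+c_1\epsilon$ under $\tilde\theta$, for a constant $c_1>0$.

*The two laws are close.* The laws of $x_1$ are within $o(1)$ in total variation, since they converge and have a nondegenerate Gaussian summand. At that cost, start both models from $z_1+b_1+N(0,\Pi)$, with $z_1+b_1$ distributed as under $\theta^*$. Condition on this vector and the subsequent bounded noises. Given the past, $o_t$ is then Gaussian with covariance $S$ in both models. The means differ by
$$C\Gamma_t+C(\tilde F^{t-1}-F^{t-1})(z_1+b_1).$$
By (5), the KL divergence is $O(\epsilon^2(1+c_0\sqrt T))$. So the total variation distance between the laws of the data is $O(\sqrt{c_0})+o(1)$.

*The two laws can be distinguished.* Under $\theta^*$, the variable $k_\epsilon^\top s_t$ contains the fresh Gaussian term $k_\epsilon^\top L\varepsilon_t$. By Azuma's inequality, there is $c_2>0$ such that $|k_\epsilon^\top s_t|\ge3c_1$ at $2c_2T$ or more times, with probability $1-o(1)$.

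Consider the event that $|\tilde a_t|\ge2c_1\epsilon$ at $c_2T$ or more times. By (5) and Markov's inequality, its probability under $\theta^*$ is $1-O(c_0)-o(1)$. Under $\tilde\theta$, Markov's inequality bounds it by $O(c_0)+o(1)$. For small $c_0$ this is a contradiction. ∎

## 5 Conclusion

For regular single-input systems, a particle filter explores for free exactly when nonlinear inference is useful for control. Three questions remain open.

**Particle Complexity.** Can polynomially many particles attain the same regret for general $\mu$ and $\eta$?

**Explicit Constants.** Lemma 3.12 uses compactness, so our constants are not explicit. By Theorem 4.2, they cannot stay bounded as the noise approaches a Gaussian. Their rate of growth is unknown.

**Several Inputs.** Outside Corollary 3.8, we do not decide the systems that pass the rank test but are not fully nonlinear.

# Appendix

## A Analytic and Probability Tools

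**Lemma A.1.** *Let $U,X$ be bounded real random variables. If $f(z)=\mathbb E[Ue^{zX}]/\mathbb E[e^{zX}]$ has no pole in $\mathbb C$, then it is constant.*

*Proof.* We use Kreĭn's theorem [Rosenblum and Rovnyak, 1994, Chapter 6]. Suppose an entire function $f\not\equiv0$ is a ratio of bounded analytic functions in each of the half-planes $\pm\operatorname{Re}z>0$. Then it has exponential type $\max_\pm\limsup_{x\to\pm\infty}\log|f(x)|/|x|$.

Our $f$ is such a ratio, after multiplying numerator and denominator by an exponential. It is bounded on $\mathbb R$, so its type is zero. An entire function of type zero that is bounded on a line is constant. ∎

**Lemma A.2.** *Let $\Psi,\chi$ be entire on $\mathbb C$, with $\chi(0)=1$, $|\chi(z)|\le e^{a|\operatorname{Im}z|}$ and $|\Psi(z)|\le a(1+|z|)e^{a(\operatorname{Im}z)^2}$. If $|\Psi(x)\chi(x)|\le ae^{-x^2/a}$ on $\mathbb R$, then $|\Psi(x)|\le a'e^{-x^2/a'}$ on $\mathbb R$, where $a'$ depends only on $a$.*

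*Proof.* For large real $|x|$, let $\mathbb D$ be the disc with center $x$ and radius $|x|^{2/3}$. On the doubled disc, $\log|\Psi\chi|\le O(|x|^{4/3})$. On its real diameter, $\log|\Psi\chi|\le-cx^2$. The two-constants theorem in each half-disc gives $\log|\Psi\chi|\le-c'x^2$ on $\mathbb D$.

On $\{|z|\le2|x|\}$, the function $2a|x|-\log|\chi|$ is nonnegative. By subharmonicity, its area mean there is at most $2a|x|$. So the mean of $-\log|\chi|$ over $\mathbb D$ is at most $O(|x|^{5/3})$. Subharmonicity of $\log|\Psi|$ now gives $\log|\Psi(x)|\le-c'x^2+O(|x|^{5/3})$. ∎

We also use two standard inequalities, which follow from Cauchy–Schwarz and the Donsker–Varadhan formula respectively:
$$|\mathbb E_pY-\mathbb E_qY|\le2H(p,q)\big(\mathbb E_p|Y|^2+\mathbb E_q|Y|^2\big)^{1/2}, \tag{6}$$
$$\mathrm{KL}(p\|q)\le2\,\mathrm{KL}(p\|r)+\log\big(1+\chi^2(r\|q)\big). \tag{7}$$

## B Deferred Proofs

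### B.1 Cost of Action Errors

*Proof of Lemma 2.1.* The error $Ax_t-\hat x_t$ is stationary, does not depend on the actions, and has conditional mean zero. Put
$$J'=\operatorname{tr}(Q\operatorname{Cov}\zeta_t)+\operatorname{tr}(P\operatorname{Cov}\xi_t)+\mathbb E|M^{1/2}K(Ax_t-\hat x_t)|^2.$$
Completing squares shows that the expected cost is
$$TJ'+\sum_{t\le T}\mathbb E\,\delta_t^\top M\delta_t+\mathbb E\,x_1^\top Px_1-\mathbb E\,x_{T+1}^\top Px_{T+1}.$$
Now complete squares with the finite-horizon Riccati iterates instead. They and their gains $K_t$ approach $P,K$ exponentially in $T-t$. So the cost is at least
$$TJ'-O(1)+c\sum_t\mathbb E|u_t-K_t\hat x_t|^2.$$
Thus $J'=J^*$, and the first claim follows.

If $\mathrm{Reg}_T\le T$, then $\mathbb E|\hat x_t|^2\lesssim T$, because $\hat x_t$ is a stable filter of $(u,o)$ plus a bounded term. We may then replace $K_t$ by $K$ for $t\le T/2$ at total cost $O(1)$. ∎

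### B.2 Warm-Up, Prediction and Actions

Let $\mathcal O,\mathcal C$ be the observability and controllability matrices with $d$ blocks. We first recall the Ho–Kalman change of coordinates. Put $W=\mathcal O^\dagger\mathcal O_\theta$ and $W'=\mathcal C_\theta\mathcal C^\dagger$. Comparing Hankel matrices gives
$$(WW',\ WA_\theta W',\ WB_\theta,\ C_\theta W')=(I,A,B,C)+O(\|\Delta^\theta\|).$$
For small $\|\Delta^\theta\|$, both $W$ and $W^{-1}$ are bounded. Changing coordinates by $W$ preserves the candidate's action and likelihood. Since the stabilizing Riccati solution is smooth, we may assume
$$(A_\theta,B_\theta,C_\theta,K_\theta)=(A,B,C,K)+O(\|\Delta^\theta\|). \tag{8}$$

*Proof of Lemma 3.9.* Let $G^o,G^u$ be the impulse responses from the random signs to $o$ and $u$ under the backup. They decay exponentially, with $G^u_0=I$ and $G^o=G*G^u$. Estimate their coefficients at lags $1,\dots,2d$ by empirical correlation with the signs, and solve this triangular relation for $G_1,\dots,G_{2d}$.

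The part of $(o,u)$ not due to the signs is independent of them. It is a bounded sequence plus a Gaussian one with bounded covariance operator. Its squared norm over the warm-up is therefore $O(T_0)$, except with probability $e^{-cT_0}$. Apply Hoeffding's inequality to this part and the bounded differences inequality to the other part. The estimation error exceeds $\tau$ with probability $O(e^{-cT_0\tau^2})\le T^{-10}$. Let $\mathcal G$ be the complementary event.

Stability of $F$ gives $x_t-z_t=O(Z)$. Before a switch, $u$ and $o$ are $O(T+Z)$, and hence so are $z$ and $x$. The backup preserves this bound afterwards.

Now work on $\mathcal G$. Let $U_t$ be the maximum of $|x_s|$ for $s\le t$ and $|u_s|$ for $s<t$. It is $O(Z)$ during the warm-up. By (8),
$$z^\theta_{t+1}-x_{t+1}=F_\theta(z_t^\theta-x_t)+O\big(Z+\tau|x_t|+\tau|u_t|\big).$$
So $\hat x_t^\theta-Ax_t$ and $K_\theta\hat x_t^\theta-KAx_t$ are $O(Z+\tau U_t)$. Until a switch, stability of $A_c$ gives $U_{t+1}\lesssim Z+\tau U_t$, and therefore $U_t\lesssim Z$. A switch thus requires $Z\gtrsim T$, in which case $O(T+Z)=O(Z)$. ∎

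*Proof of Lemma 3.10.* Let $p_t$ be the true density of $o_{1:t}$ given $\mathcal F_0$. We first find a candidate $\theta^\circ$ that survives on $\mathcal G$ and has $\mathbb E\log(p_t/q_t(\theta^\circ))=O(1)$ for $t\le2T$. There are three steps.

First, replace the matrices by the nearest net point, and set $z_1=b_1=0$. Conditionally on the bounded noises, both models predict $o_t$ by a Gaussian. The covariances differ by $O(T^{-2})$, and the means by $O(T^{-2}(T+Z)+e^{-ct}Z)$. The expected KL divergence is $O(1)$.

Second, Carathéodory's theorem gives a law $\mu'$ with at most $J$ atoms in the same ball that matches the moments of $\mu$ through degree $\lceil\log T\rceil$. Since $\mu'$ is centered, Jensen's inequality gives $\mu'*\mathsf N_{I/\kappa}\ge e^{-\kappa^3/2}\mathsf N_{I/\kappa}$. Hence
$$\chi^2(\mu*\mathsf N_{I/\kappa}\,\|\,\mu'*\mathsf N_{I/\kappa})\lesssim\iint e^{\kappa x^\top y}\,d(\mu-\mu')(x)\,d(\mu-\mu')(y)\lesssim\sum_{j>\log T}\frac{\kappa^{3j}}{j!}\le\frac1T .$$
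Treat $\eta$ in the same way. As $\Sigma,V\succeq I/\kappa$, tensorization and data processing bound the $\chi^2$ divergence between the observation laws by $O(1)$.

Third, round the atoms and the recursion. This moves each $X_t$ by $O(1/T)$, which costs $O(1)$ in $\chi^2$ by convexity. Replace each weight $w$ by a weight proportional to $\lceil JTw\rceil$. No weight decreases by more than a factor $1+1/T$, so the likelihood decreases by at most a constant factor. Two applications of (7) give the claim.

On $\mathcal G$, let $W_t=\sum_\theta\sqrt{q_t(\theta)/p_t}$, summed over survivors. Then
$$\mathbb E[W_{t+n}/W_t\mid\mathcal F_t]=1-\sum_\theta w_t(\theta)H_t(\theta)^2 .$$
By Jensen's inequality, $\sum_\theta w_tH_t^2\le\mathbb E[\log W_t-\log W_{t+n}\mid\mathcal F_t]$. The sum over $t$ telescopes to $2n$ terms. Each satisfies
$$-O(1)\le\mathbb E[1_{\mathcal G}\log W_t]\le\log(1+|\Theta|).$$
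The upper bound uses $\mathbb E\sqrt{q_t/p_t}\le1$. The lower bound uses $\theta^\circ$ and $\mathbb E_p\log_+(p/q)\le\mathrm{KL}(p\|q)+1$. ∎

*Proof of Lemma 3.11.* Remove the effect that $\theta$ attributes to the actions:
$$y_i^\theta=o_{t+i}-\sum_{l=1}^iG_l^\theta u_{t+i-l}. \tag{9}$$
Under $\theta$, the conditional mean of $y^\theta_{1:d}$ is $\mathcal O_\theta\hat x_t^\theta+O(1/T)$. Under the truth, it is $\mathcal O\hat x_t+O(\|\Delta^\theta\|Z_t)$. Both conditional second moments are $O(Z_t^2)$ by Lemma 3.9. Apply (6), (8) and injectivity of $\mathcal O$. ∎

### B.3 Self-Excitation

Fix the model $\theta^*$ and a law $\beta$ with bounded support. Under $\mathbb P_\beta$, let (3) run from $b_1\sim\beta$, and put $\hat b_i=\mathbb E_\beta[b_{i+1}\mid e_{1:i}]$. Define
$$(\Lambda e)_i=e_i+\sum_{j<i}CA^{i-j-1}Le_j.$$
Then $y=\Lambda e$ is distributed as the output of (1) with zero actions and $x_1\sim\beta*N(0,\Pi)$. The ideal actions, without the part fixed before the window, are
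$$\bar u_i=K(A\bar z_i+Le_i+\hat b_i),\qquad \bar z_{i+1}=A\bar z_i+B\bar u_i+Le_i,\qquad \bar z_1=0.$$
For a matrix sequence $\Delta=(\Delta_l)_{l\ge1}$, put $v=\Lambda^{-1}(\Delta*\bar u)$. Each $v_i$ depends only on $e_{<i}$. Let $p_n$ now denote the density of $e_{1:n}$, which is entire, and define
$$\Phi_n=\sum_{i\le n}v_i^\top\nabla_ip_n.$$
Up to sign, this is the first-order change of the density when $e$ is displaced along $v$.

**Lemma B.1.** *Suppose the ideal planner is fully nonlinear, and $\Delta\ne0$ satisfies a scalar linear recurrence. For every $\beta$, some $\Phi_n$ has no entire extension.*

*Proof.* **Step 1: $v$ is nonlinear.** We have $v=(\text{linear in }e)+\tilde v$, where
$$\tilde v=\Lambda^{-1}(\Delta*N*K\hat b),\qquad N_0=I,\quad N_l=KAA_c^{l-1}B.$$
Suppose every $\tilde v_i$ is constant. The filter $\Delta*N$ is rational and nonzero. Clearing its denominator gives vectors $\alpha_0,\dots,\alpha_q$, not all zero, such that $\sum_j\alpha_j^\top K\hat b_{i-j}$ is constant for each $i>q$.

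Compare $\mathbb P_\beta$ with the stationary law given $\mathcal F_0$. Changing $b_1$ shifts $e_i$ by an exponentially small amount, so their KL divergence is bounded uniformly in the horizon. By the chain rule, the expected divergence between their predictions of $e_{i+1:i+d}$ tends to zero. By (6) and observability of $(F,C)$, the two versions of $\hat b_i$ merge in $L^1$. The stationary variable $\sum_j\alpha_j^\top K\hat b_{i-j}$ is therefore constant, and hence zero. This contradicts Definition 3.4.

**Step 2: $v$ has a pole.** Take a nonconstant $\tilde v_i$, and let $e_r$ be the last variable on which it depends. Then $\tilde v_i=\mathbb E_\beta[\tilde v_i\mid e_{1:r}]$. By the tower property, it is a function of $e_{<r}$ plus $\mathbb E_\beta[U\mid e_{1:r}]$ for a bounded $U$.

Fix real $e_{<r}$ and a real line $e_r=a+zc$ on which this is nonconstant. Along the line, the posterior is an exponential tilt by $zc^\top S^{-1}X_r$. Lemma A.1 gives a pole $z_0$, which does not depend on $e_{>r}$. Fix $n\ge\max(i,r+d)$, and let $\psi(e_{r+1:n})$ be $p_n$ evaluated at $e_r=a+z_0c$.

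**Step 3: $\psi\not\equiv0$.** Define the compactly supported complex measure
$$\pi(db)=\mathbb E_\beta\Big[\prod_{j\le r}\mathsf N_S(e_j-X_j);\ b_{r+1}\in db\Big].$$
For real $e_r$, the measure $\pi*N(0,\Pi)$ is the unnormalized conditional law of $x_{r+1}-z_{r+1}=A(x_r-z_r)-Le_r+\xi_r$. So its Fourier transform satisfies
$$e^{-\lambda^\top\Pi\lambda/2}\hat\pi(\lambda)=e^{-\mathrm i\lambda^\top Le_r}\,\mathbb E e^{\mathrm i\lambda^\top\xi_r}\int e^{\mathrm i\lambda^\top As}f_\zeta(e_r-Cs)\,f(s)\,ds.$$
Here $f_\zeta$ is the sensor noise density, and $f>0$ is the unnormalized density of $x_r-z_r$ given $e_{<r}$. Both sides are entire in $e_r$, so the identity holds at $a+z_0c$.

Since $C$ is onto and $f_\zeta$ is entire, $f_\zeta(e_r-Cs)$ does not vanish for all real $s$. Since $A$ is invertible, the right side is a nonzero entire function of $\lambda$. Finally,
$$\hat\psi(\omega)=\hat\pi\Big(\sum_{j\ge1}(CF^{j-1})^\top\omega_{r+j}\Big)\times(\text{a characteristic function}).$$
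The argument of $\hat\pi$ ranges over $\mathbb R^d$, so $\psi\not\equiv0$.

**Step 4: the poles do not cancel.** Off a null set of real $e_{r+1:n}$, the Laurent coefficients of each $v_j$ at $z_0$ are ratios of real-analytic functions of $e_{r+1:j-1}$. Take the largest pole order that occurs for $j\le n$, and let $\lambda_j$ be the coefficient of that order. If $\Phi_n$ were entire, we would have
$$\sum_{r<j\le n}\lambda_j^\top\nabla_j\psi=0\quad\text{almost everywhere}. \tag{10}$$
The function $\psi$ is a Gaussian convolution of a compactly supported measure. So some moment $\int e_n^\alpha\psi\,de_n$ is not identically zero. Choose one of least degree. Multiply (10) by $e_n^\alpha$ and integrate over $e_n$, on which no $\lambda_j$ depends. The term $j=n$ becomes a combination of lower moments and vanishes. Thus (10) holds with one fewer variable, for a nonzero function of the same kind.

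Repeat until reaching the first $j$ with $\lambda_j\not\equiv0$. This leaves $\lambda_j^\top\nabla_j\psi'=0$ with $\psi'\not\equiv0$. The vector $\lambda_j$ is almost everywhere nonzero and does not depend on $e_j$. A Fourier transform in $e_j$ gives $\psi'=0$, a contradiction. ∎

The next identity holds for all noise laws.

**Lemma B.2.** *Let $y$ be the output of a system (1) with zero actions and an independent initial state, plus any deterministic sequence. Put $\phi(\ell)=\mathbb Ee^{\mathrm i\ell^\top y}$. Suppose $\sum_ja_jA^j=0$ with $a_0=1$. Fix $r$ and $h\in\mathbb R^m$, and let $\nu_{r+j}=a_jh$, with other entries zero. Let $\alpha,\alpha^\circ$ be supported on times $\le r$ with $\alpha_r=\alpha_r^\circ$, and let $\gamma$ be finitely supported on times $>r$. Then*
$$\phi(\gamma+\alpha+\nu)\,\phi(\gamma)\,\phi(\alpha^\circ)\,\phi(\nu)=\phi(\gamma+\alpha)\,\phi(\gamma+\nu)\,\phi(\alpha^\circ+\nu). \tag{11}$$

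*Proof.* Factor $\phi$ over the independent sources. The variable $\nu^\top y$ does not involve $x_1,\xi_{<r},\zeta_{<r}$. The variables $\alpha^\top y$ and $\alpha^{\circ\top}y$ do not involve $\xi_{\ge r},\zeta_{>r}$. For each of these sources, the two sides have identical factors. The source $\zeta_r$ appears on both sides at the frequencies $\alpha_r+h$, $\alpha_r$ and $h$. A deterministic shift contributes the same phase to both sides. ∎

*Proof of Lemma 3.12.* **Step 1: a limiting direction.** Suppose the lemma fails. Then for each large $j$ there are a true model within $1/j$ of $\theta^*$, a horizon, a history and a candidate $\theta_j$ such that, with block length $j$ and $\epsilon_j=\|\Delta^{\theta_j}\|$,
$$0<\epsilon_j\le1/j,\qquad \rho_t\le1/j,\qquad H_t(\theta_j)+1/T\le\epsilon_j/j.$$
Let $\beta_j$ be the true law of $b_{t+1}$ given this history. These laws are supported in a fixed ball, so along a subsequence $\beta_j\to\beta$.

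Let $a^{(j)}$ be the product of the characteristic polynomials of the true and candidate transition matrices, normalized to have constant term 1. By (8) and invertibility of $A$, these polynomials converge. By Cayley–Hamilton, $a^{(j)}$ gives a recurrence of order $2d$ for $\Delta^{\theta_j}$. So, along a further subsequence, $\Delta^{\theta_j}/\epsilon_j$ converges termwise to a recurrent sequence $\Delta\ne0$.

Consider (9) on a fixed window. Under the true model, with $\Lambda$ and $\bar u$ computed from that model and $\beta_j$,
$$y^{\theta_j}=(\mathcal F_t\text{-measurable vector})+\Lambda e+\Delta^{\theta_j}*\bar u+O\Big(\epsilon_j\sum_i|\delta_{t+i}|\Big).$$
Subtract the first term. Under $\theta_j$, the result is within $O(1/T)$ pathwise of a process as in Lemma B.2, obtained by omitting the rounding after time $t$. Call its characteristic function $\phi_j$. Let $\phi_j^0$ be the characteristic function of $\Lambda e$. The Hellinger bound and a Taylor expansion give, locally uniformly,
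$$\frac{\phi_j(\ell)-\phi_j^0(\ell)}{\epsilon_j}\longrightarrow\Psi(\ell):=\mathrm i\,\mathbb E_\beta\big[e^{\mathrm i\omega^\top e}\,\omega^\top v\big],\qquad \omega=\Lambda^\top\ell. \tag{12}$$
From here on, $\Lambda$ and $v$ refer to the limit. Passing to the limit is justified because, on a fixed window, the posterior means are bounded and jointly continuous in the observations, the model and $\beta$.

Take $n$ from Lemma B.1. For $\ell$ supported on $1,\dots,n$, integration by parts shows that $\Psi(\ell)=-\hat\Phi_n(\omega)$. We will show that $\Psi$ has Gaussian decay. Then $\Phi_n$ is entire, which is the desired contradiction.

**Step 2: linearizing the identity.** The limit of $\phi_j^0$ is $e^{-q(\ell)/2}\chi(\ell)$, where $q(\ell)=\sum_i\omega_i^\top S\omega_i$ and $\chi$ is the characteristic function of the bounded vector $\Lambda X$.

Fix a small $s>0$. Given $\ell$ and $r\le n$, put $\sigma=\omega_r$ and $h=sV^{-1}S\sigma$. Build $\nu$ from $h$ and $a^{(j)}$. Let $\alpha=(\ell-\nu)_{\le r}$ and $\gamma=(\ell-\nu)_{>r}$. Define $\alpha^\circ$ by $\alpha^{\circ\top}\Lambda e=\alpha_r^\top e_r$. All these frequencies are linear in $\ell$, and they converge as $j\to\infty$.

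Both $\phi_j$ and $\phi_j^0$ satisfy (11). Subtract the two identities, divide by $\epsilon_j$, and use (12). The Gaussian factor $e^{-q/2}$ also satisfies (11), and $|\chi|\le1$. We obtain
$$|\Psi(\ell)\,\chi(\gamma)\chi(\alpha^\circ)\chi(\nu)|\le\sum_{\ell'}|\Psi(\ell')|\,e^{-(q(\ell)-q(\ell'))/2}, \tag{13}$$
where $\ell'$ ranges over $\gamma,\ \nu,\ \gamma+\nu,\ \ell-\nu,\ \alpha^\circ,\ \alpha^\circ+\nu$.

**Step 3: all six frequencies are smaller.** Choose $r$ to maximize $(1+s^{-2})^r|\omega_r|$. Then $|\omega_{>r}|\le s^2|\sigma|$ and $|\sigma|\ge c_s|\ell|$. Since $\Lambda$ is unit triangular, $\ell_r-\sigma$ and $\ell_{>r}$ are $O(s^2|\sigma|)$. Hence $q$ is $O(s^2|\sigma|^2)$ at $\gamma$, $\nu$ and $\gamma+\nu$.

The form $q(\ell)$ is the variance of $\ell^\top y$ in the purely Gaussian system. There, $\nu^\top y$ is independent of $e_{<r}$ and has covariance $Vh=sS\sigma$ with $e_r$. Up to errors $O(s^2|\sigma|^2)$, it follows that
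$$\begin{aligned}
q(\ell-\nu)&=q(\ell)-2s\,\sigma^\top S\sigma,\\
q(\alpha^\circ)&=\sigma^\top S\sigma-2s\,\sigma^\top SV^{-1}S\sigma,\\
q(\alpha^\circ+\nu)&=\sigma^\top S\sigma-2s\,\sigma^\top S(V^{-1}-S^{-1})S\sigma .
\end{aligned}$$
We have $q(\ell)\ge\sigma^\top S\sigma$ and $S\succ V$. For a small fixed $s$, all six frequencies therefore satisfy $q(\ell')\le q(\ell)-c|\ell|^2$.

Let $\chi_*(\ell)$ be the product of $\chi(\gamma)\chi(\alpha^\circ)\chi(\nu)$ over all $r\le n$. It is the characteristic function of a bounded vector. Since $|\Psi(\ell')|\lesssim|\ell'|$, inequality (13) gives $|\Psi(\ell)\chi_*(\ell)|\lesssim e^{-c'|\ell|^2}$. Apply Lemma A.2 on each real line through the origin. Its hypotheses hold uniformly, so $\Psi$ has Gaussian decay. ∎

### B.4 The Rank Test

*Proof of Lemma 3.13.* One direction follows from $b_t\in\mathcal U$. For the other, let $\mathcal N=\{v:v^\top\hat b_t=0\}$. Since $\mathbb E[\hat b_{t+1}\mid\mathcal F_t]=F\hat b_t$ and $F$ is invertible, $F^\top\mathcal N=\mathcal N$.

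For $v\in\mathcal N$, we have $\mathbb E[v^\top b_{d+1}\exp(\sum_{i=0}^d\omega_i^\top e_i)]=0$ for all real $\omega_i$. The Gaussian terms factor out, so the same holds with $X_i$ in place of $e_i$. The exponent is then $\omega_0^\top X_0+\lambda^\top b_1$ plus terms in later noises, where
$$\lambda=\sum_{i=1}^d(CF^{i-1})^\top\omega_i$$
ranges over $\mathbb R^d$. The later noises remain independent under this tilt, and their laws do not involve $\omega_0$. So, for all $v\in\mathcal N$, the tilted mean of $v^\top b_1$ does not depend on $\omega_0$.

Let $M_b,M_\eta$ be the Laplace transforms of $b_0$ and $\bar\zeta_0$. Differentiating in $\omega_0$ gives
$$v^\top F\,\nabla^2\log M_b(F^\top\lambda+C^\top\omega_0)\,C^\top=v^\top L\,\nabla^2\log M_\eta(\omega_0-L^\top\lambda).$$
The two arguments vary independently, because $F+LC=A$ is invertible. So both sides are constant. The right side is the gradient of a bounded function, so the constant is zero. By analytic continuation,
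$$v^\top(\nabla^2\log M_b)\,C^\top=0\quad\text{on }\mathbb C^d\setminus\{M_b=0\},\qquad v\in\mathcal N. \tag{14}$$
Near a smooth point of the zero set, write $M_b$ as a nonvanishing factor times a power of a function with gradient $\mathsf n\ne0$. The double pole in (14) gives $(v^\top\mathsf n)\,C\mathsf n=0$ on the zero set.

Suppose $v\in\mathcal N$ and $v^\top b_0$ is not zero. By Hadamard's factorization theorem, $z\mapsto M_b(zv)$ has a zero. Weierstrass preparation in the direction $v$ then gives a smooth piece of the zero set with $v^\top\mathsf n\ne0$.

By (3), $M_b(F^\top\lambda)$ divides $M_b(\lambda)$. So the image of this piece under $(F^\top)^{-i}$ also lies in the zero set, with normal $F^i\mathsf n$. Apply the double pole relation at generic points of the image, with the vector $(F^\top)^{-i}v\in\mathcal N$. It gives $CF^i\mathsf n=0$ for all $i<d$, contradicting observability. ∎

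*Proof of Corollary 3.8.* By Theorems 3.5 and 4.2, it suffices to show that $K\mathcal U=\mathbb R^k$ implies full nonlinearity. Otherwise there is a relation with $\alpha_0\ne0$. Then $v=K^\top\alpha_0$ is not orthogonal to $\mathcal U$, and $v^\top\hat b_t$ does not depend on $e_t$. Differentiating in $e_t$ gives
$$\operatorname{Cov}(v^\top b_{t+1},X_t\mid\mathcal F_t)=0. \tag{15}$$

In case (i), $X_t=Cb_t$, so $v^\top Fb_t$ has conditional variance zero. The posterior of finitely many $\bar\xi_s$, given the other bounded noises, is equivalent to their prior. Hence $v\perp F\mathcal U=\mathcal U$, a contradiction.

In case (ii), $X_t=\sum_{j\ge0}E_j\bar\zeta_{t-j}$, with $E_0=I$ and $E_j=-CF^{j-1}L$. By continuity, for almost every earlier history, (15) holds for all values of the last $n$ innovations. By triangularity, these values can impose any linear tilt on the last $n$ noises $\bar\zeta_s$.

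Fix $j<d$. Leave $\bar\zeta_{t-j}$ untilted, and tilt each of the others toward an exposed point of the convex hull of $\operatorname{supp}\eta$. Their variances tend to zero. The posterior density of $\bar\zeta_{t-j}$ relative to $\eta$ stays bounded below, uniformly in $n$, so its covariance $\Xi$ satisfies $\Xi\succeq cI$. Thus (15) gives $v^\top F^jL\,\Xi E_j^\top=O(e^{-c'n})$. Letting $n\to\infty$ yields $v^\top F^jL=0$ for all $j<d$. So $v\perp\mathcal U$, again a contradiction. ∎
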